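# Agnostic Learning from a Spectral Gap Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic learning when the inputs are equilibrium samples of unknown, rapidly mixing dynamics. Such distributions can have exponential tails, on which polynomial regression needs degree exponential in a power of $1/\varepsilon$. We remove this obstruction by learning a representation from unlabeled data with one semidefinite program. For any mixture of $K$ distributions with a constant spectral gap and bounded one-dimensional densities, we learn halfspaces to error $\mathrm{opt}+\varepsilon$ in time $\mathrm{poly}(K)\,d^{\tilde O(1/\varepsilon^2)}$. The exponent matches the Gaussian statistical query lower bound up to logarithms, and no convexity is needed. Against a margin benchmark, the method covers all low-dimensional concepts, discrete spin systems and certain heavy-tailed laws. Under a Poincaré inequality it also covers polynomial threshold functions. Finally, we prove that no feature space fixed in advance achieves the same approximation.

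## 1 Introduction

Many data sets are snapshots of a system at equilibrium, such as molecular configurations, states of a Markov random field, or outputs of a sampler. Their distribution is rarely Gaussian, product or log-concave. What is often known is that natural dynamics relax quickly, at least within each of several metastable states.

Efficient agnostic learning rests on a different kind of information. Its main tool, $L^1$ polynomial regression [1], is governed by tails. Under a Gaussian it learns halfspaces in time $d^{\tilde O(1/\varepsilon^2)}$, and statistical query algorithms need $d^{\Omega(1/\varepsilon^2)}$ [2]. A spectral gap guarantees only exponential tails, for which the required degree is no longer polynomial in $1/\varepsilon$. For slightly heavier tails no degree suffices [3]. This raises the question: *is rapid mixing, by itself, enough to learn at the Gaussian rate?*

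**Related work** Kanade and Mossel [4] proposed learning through the eigenfunctions of a Markov chain. They need access to the chain and further assumptions on its spectrum and eigenspaces. Chandrasekaran et al. [5] obtain low-degree approximations of rich classes under Ising models, assuming a Poincaré condition that survives pinning. Gollakota et al. [6] reach $O(\mathrm{opt})+\varepsilon$ for halfspaces under well-behaved Poincaré distributions.

For additive error under general continuous laws, polynomial exponents are known for subgaussian or strictly subexponential tails [7, 8], and Gaussian approximation rates hold under strong log-concavity [9]. At exponential tails the known exponents are at least exponential in a power of $1/\varepsilon$ [1, 10, 11]. Bun and Steinke [3] asked whether other basis functions can handle tails such as $e^{-|u|^{0.99}}$.

**Contributions** **1)** We show that a spectral gap suffices for the Gaussian exponent, without access to the dynamics and with polynomial dependence on the number of mixture components. **2)** We obtain polynomial exponents under a weaker condition that includes the exponential-power examples of [3]. **3)** We extend the method to polynomial threshold functions. **4)** We prove that the features must depend on the distribution.

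## 2 Background and the problem

**Agnostic learning** We observe i.i.d. examples $(x,y)\in\mathbb R^d\times\{\pm1\}$, $d\ge2$, with arbitrary labels. Let $\mathcal C_m$ consist of the functions $f(x)=F(Wx)$, where $W\in\mathbb R^{m\times d}$ has orthonormal rows and $F:\mathbb R^m\to\{\pm1\}$ is Borel. For $\gamma\in(0,1]$ define
$$\mathrm{opt}_\gamma=\inf_{f\in\mathcal C_m}\mathbb P\big[f(x')\ne y\ \text{ for some } x' \text{ with } |x'-x|\le\gamma\big].$$
Suppose that all unit-direction marginals of $x$ have density at most $\beta$. If $\mathrm{opt}$ is the least error of a Boolean function of $m$ affine halfspaces, a union bound over $m$ slabs gives
$$\mathrm{opt}_\gamma\le\mathrm{opt}+2m\beta\gamma.\tag{1}$$

**Energy and spectral gap** For a law $\mu$ with finite second moments, the energy of $f$ is $\mathcal E(f)=\mathbb E_\mu\Gamma f$, where either
$$\Gamma f(x)=|\nabla f(x)|^2\qquad\text{or}\qquad\Gamma f(x)=\int\big(f(x+h)-f(x)\big)^2Q_x(dh).$$
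In the second case the jump rates $Q_x$ are supported on $|h|\le1$ and satisfy $\int hh^\top Q_x(dh)\preceq I$. Given $\tau\ge1$, we consider two assumptions, each required for all smooth Lipschitz $f$.

**(SG)** *Spectral gap.* $\mathrm{Var}_\mu f\le\tau\,\mathcal E(f)$.

**(WG)** *Weak gap.* $\mathrm{Cov}_\mu(\langle w,x\rangle,f)^2\le\tau^2\mathcal E(f)$ for every unit vector $w$.

Unit linear functions have energy at most one, so (SG) implies (WG). The learner knows $\tau$, but not $\mu$ or $\Gamma$.

**Example 1 (Langevin dynamics).** For the gradient energy, (SG) is the Poincaré inequality. It is stable under products, bounded perturbations of the potential and Lipschitz images. It holds with a universal constant for isotropic log-concave laws [12].

**Example 2 (Spin systems).** On $\{0,1\}^d$, let $Q_x$ flip each coordinate at rate one. Then (SG) holds whenever Glauber dynamics has spectral gap at least $1/(\tau d)$. Hard constraints are allowed, and nothing is assumed about pinned measures.

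**Example 3 (Heavy tails).** Let the coordinates be independent with density $\nu(u)\propto e^{-|u|^\alpha}$, $\alpha>0$. Put $\kappa(u)=\nu(u)^{-1}\int_u^\infty s\,\nu(s)\,ds$, which grows at most polynomially. Integration by parts gives $\mathbb E[x_if]=\mathbb E[\kappa(x_i)\partial_if]$. Hence every rotation of this law satisfies (WG), with $\tau$ depending only on $\alpha$.

**Remark 1.** Some restriction on the concepts beyond smoothness is necessary. Take $2^{cd}$ unit vectors at mutual distance at least one. Multiply a uniformly chosen one by an independent $\mathrm{Exp}(1)$ variable. Hardy's inequality on each ray gives (SG) with $\tau=4$. Every assignment of signs to the rays outside the unit ball extends to a 2-Lipschitz function. Learning all Lipschitz functions therefore takes $2^{\Omega(d)}$ samples.

## 3 A representation from time reversal

We first replace the unknown dynamics by a canonical chain, which appears only in the analysis. Let $X\sim\mu$ and $Y=X+\sigma G$, with $G$ standard Gaussian. Starting from $X_0\sim\mu$, set $Y_j=X_{j-1}+\sigma G_j$ and draw $X_j$ from the law of $X$ given $Y=Y_j$. This is the proximal sampler [13]. Write $Tf(x)=\mathbb E[f(X_1)\mid X_0=x]$.

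**Proposition 1.** *Under (SG), with $\sigma^2=2\tau$, every centered $f\in L^2(\mu)$ satisfies $\|Tf\|\le\|f\|/2$. Under (WG), with $\sigma\ge1$, every centered unit linear function $\ell$ satisfies $\|T\ell\|\le\sqrt2\,\tau/\sigma$.*

For the gradient energy, contraction under (SG) is known [14]. The proposition says that $I-T^t$ changes centered linear functions very little. The next one shows that it nevertheless gives them Gaussian tails. It is a discrete form of the time-reversal argument of Lyons and Zheng [15].

For a polynomial map $\psi$, put $\tilde\psi=e^{-\sigma^2\Delta/2}\psi$, so that $\mathbb E\tilde\psi(x+\sigma G)=\psi(x)$.

**Proposition 2.** *If $\mu$ has moments up to the degree of $\psi$, then*
$$\psi(X_0)-T^t\psi(X_0)=\mathbb E\Big[\sum_{j=1}^t\big(\tilde\psi(Y_j)-\psi(X_j)\big)\,\Big|\,X_0\Big].\tag{2}$$
*Each pair $(X_j,Y_j)$ has the law of $(X,Y)$, and $\sum_{j\le t}(Y_j-X_j)\sim N(0,\sigma^2tI)$.*

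We record the consequence in the form the algorithm needs. Fix $\psi:\mathbb R^d\to\mathbb R^D$ and $k\ge1$. Let $\mathbf m(\xi)$ be the vector of the $N=\binom{D+k}{k}$ monomials of degree at most $k$ in $\xi\in\mathbb R^D$.

**Definition 1.** Positive definite matrices $(B,\Lambda)$ are *admissible* for $\mu$ if independent $X,X'\sim\mu$ can be coupled with a random vector $\Xi$ so that
$$\mathbb E\,\mathbf m(\Xi)\mathbf m(\Xi)^\top\preceq\tfrac12B,\qquad\mathbb E\,RR^\top\preceq\tfrac12\Lambda,\qquad R=\psi(X)-\psi(X')-\mathbb E[\Xi\mid X,X'].$$

Take $\psi(x)=x$ and $\eta\in(0,1)$. Apply (2) to two independent chains and subtract. Under (SG) use $t=\lceil\log_2(\sqrt\tau/\eta)\rceil$. Under (WG) use $t=1$ and $\sigma=\sqrt2\tau/\eta$. In both cases $\|T^t\ell\|\le\eta$, so the pair
$$B=2\,\mathbb E\,\mathbf m(sG)\mathbf m(sG)^\top,\qquad\Lambda=4\eta^2I\tag{3}$$
is admissible, where
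$$s^2=4\tau\lceil\log_2(\sqrt\tau/\eta)\rceil\ \text{ under (SG)},\qquad s^2=4\tau^2/\eta^2\ \text{ under (WG)}.\tag{4}$$

## 4 Empirical risk minimization

The learner cannot run the chain. Instead it searches for the conditional moments of $\Xi$, which is a convex problem. Moment certificates for Poincaré and subgaussian data appear in [16, 17]. Our program may also move each point, subject to a covariance bound on the displacements.

**Learning the features** Draw inputs $x_1,\dots,x_n$ and independent unlabeled anchors $z_1,\dots,z_L$. For each pair $(i,j)$, the variable is a linear functional $\mathcal L_{ij}$ on polynomials of degree at most $2k$ in $\xi$, nonnegative on squares. Put
$$a_{ij}=\mathcal L_{ij}(1),\qquad v_{ij}=\mathcal L_{ij}(\xi)/a_{ij},\qquad r_{ij}=\psi(x_i)-\psi(z_j)-v_{ij},$$
with $v_{ij}=0$ when $a_{ij}=0$. The constraints are
$$\begin{gathered}\sum_ja_{ij}\le1\ \ \text{for all }i,\qquad\frac1n\sum_{i,j}a_{ij}\ge1-2\varepsilon,\\ \frac1n\sum_{i,j}\mathcal L_{ij}(\mathbf m\mathbf m^\top)\preceq B,\qquad\frac1n\sum_{i,j}a_{ij}r_{ij}r_{ij}^\top\preceq\Lambda.\end{gathered}\tag{5}$$
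Since $a_{ij}r_{ij}$ is linear in $\mathcal L_{ij}$, a Schur complement makes (5) a semidefinite program. The features of $x_i$ are
$$\Phi_i=(a_{ij}v_{ij}^\alpha)_{j\le L,\,|\alpha|<2k}\in\mathbb R^{N'}.$$

**Proposition 3.** *Let the input law be a mixture of $K$ distributions, with $(B,\Lambda)$ admissible for each. If $n\ge L\ge24(K+(N+D)^2)/\varepsilon^3$, then with probability at least $1-2\varepsilon$ the ellipsoid method finds a solution of (5) in polynomial time.*

**The estimator** Group $n$ labeled examples into $n/2$ pairs. In each pair, a fair coin selects one training example. Solve (5) on all $n$ inputs. Minimize $\sum|\langle\theta,\Phi_i\rangle-y_i|$ over the training examples, and threshold the fitted function so as to minimize training error. If the solver fails, predict $+1$.

This labels the held-out half. To obtain a hypothesis $\hat f$ on all of $\mathbb R^d$, fix a uniformly random held-out index. Given $x$, place it at that index, run the procedure with the same coins, and return its prediction.

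**Proposition 4.** *In the setting of Proposition 3, let $n\ge4(N'+1)\log(n+1)/\varepsilon^2$. Fix $H:\mathbb R^d\to[-1,1]$. Suppose that every solution of (5) admits a $\theta$ with $\frac1n\sum_i|\langle\theta,\Phi_i\rangle-H(x_i)|\le\varepsilon'$. Then*
$$\mathbb E\,\mathrm{err}(\hat f)\le\tfrac12\mathbb E|H(x)-y|+\tfrac12\varepsilon'+3\varepsilon.$$
*With $O(\varepsilon^{-1}\log(1/\delta))$ repetitions and validation, the same bound plus $O(\varepsilon)$ holds with probability $1-\delta$.*

## 5 Learning bounds

Throughout, $\varepsilon,\delta\in(0,1/2)$. The time bounds also cover the sample size and the cost of evaluating the hypothesis.

**Theorem 1.** *Let the input law be any mixture of at most $K$ distributions satisfying (SG), or of at most $K$ distributions satisfying (WG). Put $\Omega_0=(m+\log(1/\varepsilon))/\gamma$. The estimator attains error $\mathrm{opt}_\gamma+\varepsilon$ with probability $1-\delta$ in time $\mathrm{poly}(K,\log(1/\delta))\,d^{O(k)}$, where*
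$$k=O\big(\tau\,\Omega_0^2\log(\tau\Omega_0/\varepsilon)\big)\ \text{ under (SG)},\qquad k=O\big(\tau^2m\,\Omega_0^4/\varepsilon^2\big)\ \text{ under (WG)}.$$

*Proof sketch.* Smooth the concept to a function of bandwidth $O(\Omega_0)$ and expand it around each anchor. The bound $\Lambda$ lets us replace $x_i-z_j$ by $v_{ij}$. The bound $B$ gives the $v_{ij}$ Gaussian moments, so Taylor degree $O(s^2\Omega_0^2)$ suffices. Appendix C has the full proof. $\square$

The mixture weights and locations are arbitrary, and the components are never identified. Taking $\gamma$ of order $\varepsilon/(m\beta)$ in (1) removes the margin.

**Corollary 1.** *If in addition the unit-direction marginals have density at most $\beta\ge1$, Boolean functions of $m$ halfspaces are learned to error $\mathrm{opt}+\varepsilon$. The exponent is $\tilde O(\tau\beta^2m^4/\varepsilon^2)$ under (SG), and $\mathrm{poly}(\tau\beta m/\varepsilon)$ under (WG).*

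The standard Gaussian satisfies these assumptions. For halfspaces under (SG), the exponent is therefore within logarithmic factors of the statistical query lower bound [2].

The concept need not be low-dimensional. For a polynomial $p$ of degree at most $r$, let $\|p\|_*=\sum_{j=0}^r|\mathbb E_\mu\nabla^jp|$, where $|\cdot|$ is the Frobenius norm. Under a standard Gaussian this is the $L^2$ norm up to factors depending on $r$.

**Theorem 2.** *Let the input law satisfy (SG) for the gradient energy, rescaled so that $\tau=1$. For every $r$ there are a constant $C_r$ and an algorithm that, with probability $1-\delta$, attains error*
$$\inf_{\deg p\le r}\mathbb P\big[y\,p(x)\le\gamma\|p\|_*\big]+\varepsilon$$
*in time $d^{(1/(\gamma\varepsilon))^{C_r}}\,\mathrm{polylog}(1/\delta)$.*

In particular, any uniform small-ball bound $\mathbb P[|p|\le\gamma\|p\|_*]\le C\gamma^c$ for nonzero $p$ yields error $\mathrm{opt}+\varepsilon$ with exponent $\mathrm{poly}(1/\varepsilon)$.

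## 6 Comparison with fixed features

One might hope to avoid (5) by replacing polynomials with a better basis. Let $\mu_w$ have density $\nu(u)\propto e^{-|u|^\alpha}$ along the unit vector $w$, with independent standard Gaussian coordinates on $w^\perp$. It satisfies (SG) with $\tau=4$ when $\alpha=1$, and (WG) with constant $\tau$ when $\alpha=1/2$.

**Theorem 3.** *There are $c,\varepsilon_0>0$ with the following property. Suppose a linear space $\mathcal F$ contains, for every $w$, a function within $\varepsilon\le\varepsilon_0$ of $\mathrm{sign}\langle w,x\rangle$ in $L^1(\mu_w)$. If $\alpha=1$, then $\dim\mathcal F\ge c_\varepsilon d^{\exp(c/\sqrt\varepsilon)}$. If $\alpha=1/2$, then $\dim\mathcal F\ge c_kd^k$ for every $k$.*

For these laws, the question of [3] thus has a positive answer for data-dependent bases and a negative one for fixed bases.

## 7 Conclusion

A spectral gap makes a distribution Gaussian enough for agnostic learning once its points are moved slightly, and a suitable move can be computed from unlabeled data. Our hypotheses are improper, and the mixture components must share the bound $\tau$. Theorem 2 also leaves open the margin-free problem for laws with $\|p\|_{L^2}\ll\|p\|_*$, such as the uniform law on a ball.

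---

# Supplementary Material

## A The representation

**Proof of Proposition 1.** Let $Pg(x)=\mathbb Eg(x+\sigma G)$, viewed as a map from $L^2(\mathrm{law}\,Y)$ to $L^2(\mu)$. Then $T=PP^*$. For bounded $g$, let $c_l$ be the expectation of $g(x+\sigma G)$ against the $l$-th Hermite tensor of $G$. We have
$$Pg(x+h)-Pg(x)=\sum_{l\ge1}\frac{\langle c_l,h^{\otimes l}\rangle}{l!\,\sigma^l},\qquad V(x):=\mathrm{Var}\,g(x+\sigma G)=\sum_{l\ge1}\frac{|c_l|^2}{l!}.$$
For the gradient energy, $\Gamma Pg=|c_1|^2/\sigma^2\le V/\sigma^2$. For jumps, contracting one index gives
$$\int\langle c_l,h^{\otimes l}\rangle^2\,dQ_x\le\int|c_lh|^2\,dQ_x\le|c_l|^2.$$
Minkowski and Cauchy–Schwarz then give $\Gamma Pg\le(e^{1/\sigma^2}-1)V$. In both cases, for $\sigma\ge1$,
$$\mathcal E(Pg)\le2\sigma^{-2}\big(\|g\|^2-\|Pg\|^2\big).$$
Under (SG) with $\sigma^2=2\tau$, centered $g$ therefore satisfy $\|Pg\|^2\le\|g\|^2/2$. Under (WG), $|\langle\ell,Pg\rangle|\le\sqrt2\tau\|g\|/\sigma$, so $\|P^*\ell\|\le\sqrt2\tau/\sigma$. Both claims follow by density of bounded functions. $\square$

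**Proof of Proposition 2.** Given $X_0$, the $j$-th summand in (2) has mean $T^{j-1}\psi(X_0)-T^j\psi(X_0)$, and the sum telescopes.

The sequence $(X_0,Y_1,X_1,\dots,Y_t,X_t)$ is Markov. Every pair $(X_{j-1},Y_j)$ and $(X_j,Y_j)$ has the law of $(X,Y)$. The reversed sequence is also Markov with the same consecutive pair laws, so it has the same law. Hence the vectors $Y_j-X_j$, like the vectors $Y_j-X_{j-1}$, are i.i.d. $N(0,\sigma^2I)$. $\square$

## B Empirical estimation

**Proof of Proposition 3.** Assign to each $x_i$ an independent, uniformly chosen anchor $j(i)$ from its own component, if one exists. Let $\omega_c$ be the mixture weights and $L_c\sim\mathrm{Bin}(L,\omega_c)$ the anchor counts. A point has no anchor with probability $\sum_c\omega_c(1-\omega_c)^L\le K/L$. Two given points share an anchor with probability
$$\sum_c\omega_c^2\,\mathbb E\frac{1_{L_c\ge1}}{L_c}\le\sum_c\omega_c^2\,\mathbb E\frac2{L_c+1}\le\frac2L.$$

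Using the coupling for that component, set
$$\mathcal L_{i,j(i)}(q)=\mathbb E[q(\Xi)\mid X=x_i,\,X'=z_{j(i)}],$$
and set all other functionals to zero. Let $V_i$ be the block diagonal matrix with blocks
$$B^{-1/2}\mathcal L_{i,j(i)}(\mathbf m\mathbf m^\top)B^{-1/2}\qquad\text{and}\qquad\Lambda^{-1/2}r_{i,j(i)}r_{i,j(i)}^\top\Lambda^{-1/2}.$$
It has size $N_0=N+D$. Conditionally on the components and assignments, $\mathbb EV_i\preceq I/2$.

Discard $i$, setting its functional and $V_i$ to zero, if it has no anchor or if $\mathrm{tr}\,V_i>N_0/\varepsilon^2$. This has probability at most $\varepsilon^2$. By Markov's inequality, at most $\varepsilon n$ points are discarded with probability $1-\varepsilon$.

After discarding, conditionally $\mathbb E|V_i|^2\le N_0^2/(2\varepsilon^2)$. Matrices with different anchors are conditionally independent. The average of the $V_i$ therefore differs from its conditional mean by an expected squared Frobenius norm of at most
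$$\Big(\frac1n+\frac2L\Big)\frac{N_0^2}{2\varepsilon^2}\le\frac\varepsilon{16}.$$
With probability $1-\varepsilon$ this average is at most $3I/4$. Thus (5) holds with slack.

Finally, multiply the solution by $1-\varepsilon/2$, and add to every functional a tiny multiple of Gaussian expectation. The map $(a,u)\mapsto uu^\top/a$ is subadditive, so all constraints become strict. The feasible set is bounded by the constraint involving $B$, and it contains a ball whose radius has polynomial bit length. The ellipsoid method therefore applies. $\square$

**Proof of Proposition 4.** Condition on all examples and anchors, and suppose the solver succeeds. The features are then fixed, while the coins remain independent.

For a threshold $b$ uniform on $[-1,1]$, we have $\mathbb P[\mathrm{sign}(u-b)\ne y]\le|u-y|/2$. Each example is used for training with probability $1/2$. Comparing with the given $\theta$, the expected training error is at most
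$$\frac1{2n}\sum_i|H(x_i)-y_i|+\frac{\varepsilon'}2.$$
Affine thresholds realize at most $(n+1)^{N'+1}$ patterns on the features. For each pattern, held-out error minus training error is a Rademacher average of $n/2$ numbers in $[-1,1]$. By Massart's lemma, the expected maximum is at most $2\sqrt{(N'+1)\log(n+1)/n}\le\varepsilon$. Solver failure costs at most $2\varepsilon$.

Replacing a held-out example by a fresh one preserves the joint law. Hence $\mathbb E\,\mathrm{err}(\hat f)$ equals the expected held-out error. By Markov's inequality, one run has error at most its expectation plus $\varepsilon$ with probability at least $\varepsilon/2$. Repetition and Hoeffding's inequality finish the proof. $\square$

## C Proof of Theorem 1

A function has *bandwidth* $\Omega$ if its Fourier transform is supported in the ball of radius $\Omega$. By Bernstein's inequality, differentiating such a function in a unit direction multiplies its supremum norm by at most $\Omega$. We use Fourier mollification in the spirit of [18].

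**Lemma 1.** *Let $A=\sqrt m+\sqrt{2\log(5/\varepsilon)}$. There is a probability density $\kappa$ on $\mathbb R^m$ with bandwidth $A^2/\gamma$ and mass at most $\varepsilon$ outside the ball of radius $\gamma$.*

*Proof.* Put $\rho=\gamma/A$ and let $b$ be the square root of the density of $N(0,I/(4\rho^2))$. For the unitary Fourier transform, $|\hat b|^2$ is the density of $N(0,\rho^2I)$. Let $b_0$ be the restriction of $b$ to the ball of radius $A/(2\rho)$.

Gaussian concentration bounds both $\|b-b_0\|_2^2$ and $\int_{|z|>\gamma}|\hat b|^2$ by $\varepsilon/5$. The density $\kappa=|\hat b_0|^2/\|b_0\|_2^2$ has bandwidth $A/\rho$. By Plancherel, its tail is at most $(4\varepsilon/5)/(1-\varepsilon/5)\le\varepsilon$. $\square$

**Lemma 2.** *Let $(\mathcal L_{ij})$ solve (5), and let $1\le l\le k$. If $|W\xi|^{2l}=\mathbf m^\top Q\,\mathbf m$ with $Q\succeq0$, then*
$$\frac1n\sum_{i,j}a_{ij}|Wv_{ij}|^{2l}\le\langle B,Q\rangle.$$

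*Proof.* For $a_{ij}>0$, put $\mathcal L=\mathcal L_{ij}/a_{ij}$, $u=|W\xi|^2$ and $b=\mathcal L(u)$. Nonnegativity on $|W(\xi-v_{ij})|^2$ gives $b\ge|Wv_{ij}|^2$. The polynomial
$$u^l-b^l-lb^{l-1}(u-b)=(u-b)^2\sum_{e=0}^{l-2}(l-1-e)\,u^eb^{l-2-e}$$
is a sum of squares, so $\mathcal L(u^l)\ge b^l$. Multiply by $a_{ij}$, sum, and use (5). $\square$

**Proof of the theorem.** Take $\kappa$ from Lemma 1, with bandwidth $\Omega=O(\Omega_0)$. Use (3) and (4) with
$$\eta=\frac{\varepsilon}{\Omega\sqrt m},\qquad k=\lceil12\,\Omega^2s^2\rceil.$$
Then $k\ge m$ and $2^{1-k}\le\varepsilon$.

Fix $f=F(W\cdot)\in\mathcal C_m$, and set $F_1=F*\kappa$ and $H=F_1(W\cdot)$. If $f$ equals $y$ throughout the $\gamma$-ball around $x$, then $|H(x)-y|\le2\varepsilon$. Hence $\frac12\mathbb E|H-y|$ exceeds the margin error of $f$ by at most $\varepsilon$.

Let $P_j$ be the Taylor polynomial of degree $2k-1$ of $u\mapsto F_1(Wz_j+u)$ at zero. The quantity $h_i=\sum_ja_{ij}P_j(Wv_{ij})$ is a linear function of $\Phi_i$, with coefficients independent of $i$. Bernstein's inequality gives
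$$|H(x_i)-h_i|\le1-\sum_ja_{ij}+\sum_ja_{ij}\Big(\Omega|Wr_{ij}|+\frac{\Omega^{2k}|Wv_{ij}|^{2k}}{(2k)!}\Big).$$

Average over $i$. The missing weight contributes at most $2\varepsilon$. By Cauchy–Schwarz, the residuals contribute at most $\Omega\sqrt{\mathrm{tr}(W\Lambda W^\top)}=2\varepsilon$. By Lemma 2 and $\mathbb E|WG|^{2k}\le(m+2k)^k$, the Taylor remainders contribute at most
$$\frac{2\,(\Omega^2s^2(m+2k))^k}{(2k)!}\le2\Big(\frac{3e^2\Omega^2s^2}{4k}\Big)^k\le2^{1-k}\le\varepsilon.$$
Proposition 4 applies with $\varepsilon'=5\varepsilon$. The quantities $L$, $N'$ and $n$ are at most $\mathrm{poly}(K)d^{O(k)}$. Dividing $\varepsilon$ by a constant proves the theorem. $\square$

## D Proof of Theorem 2

We decompose a polynomial into pieces with Gaussian-like moments, following Kane's strategy for Gaussian inputs [19]. Constants $C_r$ depend only on $r$ and may change between lines. We write $\|\cdot\|_u$ for $L^u$ norms, with the Frobenius norm inside for tensors.

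### D.1 Regular polynomials

Take $\sigma^2=2$. Both $X$ and $Y$ satisfy the Poincaré inequality with constant $3$. For $u\ge2$ we use its standard consequence
$$\|f\|_u\le\|f\|_2+Cu\|\nabla f\|_u.\tag{6}$$
By mollification, it applies to locally Lipschitz $f$ with $|\nabla f|$ replaced by a continuous upper bound. We also use the Gaussian inequality $\|f-\mathbb Ef\|_u\le C\sqrt u\,\|\nabla f\|_u$.

Note that $\mathbb E\nabla^j\tilde p(Y)=\mathbb E\nabla^jp(X)$. Downward induction on $j$, using Poincaré and (6), gives
$$\|\nabla^jp(X)\|_u+\|\nabla^j\tilde p(Y)\|_u\le C_ru^r\|p\|_*.\tag{7}$$
Leibniz's rule then gives $\|ab\|_*\le C_r\|a\|_*\|b\|_*$ when $\deg(ab)\le r$.

Call $q$ *$U$-regular* if $\|q\|_*\le1$ and $\|\tilde q(Y)-q(X)\|_u\le C_r\sqrt u$ for all $2\le u\le U$. A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty groups.

**Lemma 3.** *Let $q$ have degree at most $l$, where $1\le l\le r$. Suppose that $\mathbb E\nabla^jq=0$ for $j<l$, that $|\nabla^lq|\le1$, and that every flattening of $\nabla^lq$ has operator norm at most $U^{-2r}$. Then $q$ is $U$-regular.*

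*Proof.* The case $l=1$ is immediate. For $j\ge2$, let $\nu_j$ and $\omega_j$ be the largest Schatten-4 norm and the largest operator norm among the flattenings of $\nabla^j\tilde q(Y)$. Then $\omega_j\le\nu_j$ and $\nu_l\le U^{-r}$.

We first use a matrix Poincaré argument, as in [20]. Let $F$ be a flattening at an order $2\le j<l$, so that $\mathbb EF=0$. Put $a=\mathbb E|FF^\top|^2$ and $b=\mathbb E\nu_{j+1}^4$. The matrices $\sum_i\partial_iF\,\partial_iF^\top$ and $\sum_i\partial_iF^\top\partial_iF$ are Gram matrices of flattenings of order $j+1$. Each has Frobenius norm at most $\nu_{j+1}^2$.

Poincaré gives $\mathbb EFF^\top\preceq3\,\mathbb E\sum_i\partial_iF\,\partial_iF^\top$. Applied to the entries of $FF^\top$, it bounds their total variance by
$$12\,\mathbb E\,\mathrm{tr}\Big(F^\top F\sum_i\partial_iF^\top\partial_iF\Big)\le12\sqrt{ab}.$$
Thus $a\le9b+12\sqrt{ab}$, so $a\le Cb$. By induction, $\|\nu_j\|_4\le C_rU^{-r}$ for all $j\ge2$.

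The gradient of $\omega_j$ is bounded by $\omega_{j+1}$, and that of $|\nabla\tilde q|$ by $\omega_2$. Iterating (6) and using (7) at exponent two gives
$$\|\nabla\tilde q(Y)\|_u\le C_r(1+u^rU^{-r}).$$
Apply the Gaussian inequality conditionally on $X$. $\square$

**Lemma 4.** *Every $p$ with degree at most $l$, $1\le l\le r$, and $\|p\|_*\le1$ can be written as*
$$p=q+\alpha_0a_0+\sum_{1\le j\le U^{4r}}\alpha_ja_jb_j.$$
*Here $q$ is $U$-regular, all $a_j,b_j$ have degree below $l$ and $\|\cdot\|_*$-norm at most one, and $\sum_j|\alpha_j|\le C_rU^{4r}$.*

*Proof.* Start with $Q=\nabla^lp$. While some flattening has operator norm above $U^{-2r}$, choose unit tensors $V,V'$ with $\lambda=\langle Q,V\otimes V'\rangle>U^{-2r}$. Subtract $\lambda\,\mathrm{Sym}(V\otimes V')$ from $Q$. This reduces $|Q|^2$ by at least $\lambda^2$, so there are at most $U^{4r}$ steps.

Each symmetric tensor is the top derivative of a unique polynomial whose lower derivatives all have mean zero. Let $q$ correspond to the final $Q$, and let $a_j,b_j$ correspond to $\mathrm{Sym}\,V,\mathrm{Sym}\,V'$ at step $j$. Lemma 3 applies to $q$.

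With $\alpha_j=\lambda/\binom l{\deg a_j}$, the remainder $p-q-\sum_{j\ge1}\alpha_ja_jb_j$ has degree below $l$. The product bound shows that its norm is at most $C_rU^{4r}$. $\square$

### D.2 The approximant

Let $M=M_r/(\gamma\varepsilon)$, where $M_r$ is a large constant chosen last, and let $t=\lceil M\rceil$. Call a quantity *moderate* if it is at most $M^{C_r}$. Fix $p$ with $\|p\|_*=1$, and let $\chi(u)$ be $u/\gamma$ clipped to $[-1,1]$.

We proceed through stages $l=r,\dots,1$. At stage $l$ we have a function $H_l(\mathbf q_r,\dots,\mathbf q_{l+1},\mathbf p_l)$ with values in $[-1,1]$. Its last argument is a list of $m_l$ polynomials of degree at most $l$ and norm at most one. It is $\lambda_l$-Lipschitz in that argument, with $m_l$ and $\lambda_l$ moderate. Initially $\mathbf p_r=(p)$ and $H_r=\chi$. Each stage has three steps.

1. Convolve in the last argument using Lemma 1, with radius $\varepsilon/(2r\lambda_l)$ and tail $\varepsilon/(4r)$. This changes $H_l$ uniformly by at most $\varepsilon/r$, and gives it a moderate bandwidth $\Omega_l\ge1$ in that argument.

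2. Set $S_l=C_rt\,\Omega_l\sqrt{m_l}$ and $k_l=\lceil30rS_l^2\rceil+\sum_{j>l}k_j$. Apply Lemma 4 to each entry of $\mathbf p_l$, with $U=2rk_l$. This gives $\mathbf p_l=\mathbf q_l+\Theta_l(\mathbf p_{l-1})$. The map $\Theta_l$ is quadratic, with moderate coefficients and a moderate number of arguments.

3. Substitute this expression, clipping each argument of $\Theta_l$ at $\pm C_r\sqrt{m_{l-1}/\varepsilon}$. By (7) and Chebyshev's inequality, clipping costs at most $\varepsilon/r$ in $L^1$. The result $H_{l-1}$ has a moderate Lipschitz constant in its last argument, and it retains all earlier bandwidths.

The final list $\mathbf p_0$ consists of constants. We obtain $H(x)=H_0(\mathbf q_r(x),\dots,\mathbf q_1(x))$, where $|H_0|\le1$ and $H_0$ has bandwidth $\Omega_l$ in group $l$. Since $\mathbb E|H-\chi(p)|\le2\varepsilon$,
$$\tfrac12\mathbb E|H(x)-y|\le\mathbb P[y\,p(x)\le\gamma]+\varepsilon.\tag{8}$$
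By padding the lists and using uniform bounds, all parameters depend only on $r,\gamma,\varepsilon$. Set $k=rk_1$, which is moderate.

### D.3 The matrices $B$ and $\Lambda$

Translate the origin to a fresh sample. With probability $1-\varepsilon$ we then have $|\mathbb EX|^2\le d/\varepsilon$. Let $\psi$ list the monomials of degree at most $r$, and identify polynomials with their coefficient vectors.

If $\|q\|_*\le1$, the coefficients of $q$ have $\ell_1$ norm at most $(dM)^{C_r}$. This follows by solving for $\nabla^jq(0)$ in terms of the mean derivatives, from the top degree downward.

Choose $J$ uniformly from $\{1,\dots,t\}$. Let $\Xi$ be the difference of two independent copies of $t(\tilde\psi(Y_J)-\psi(X_J))$. By Propositions 1 and 2, the residual in Definition 1 satisfies
$$\mathbb ERR^\top\preceq2\cdot4^{-t}\,\mathrm{Cov}\,\psi.$$
For $U$-regular $q$ we also have $\|\langle q,\Xi\rangle\|_u\le C_rt\sqrt u$ when $2\le u\le U$.

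The learner can sample from the law of $\Xi$, because $(X_J,Y_J)$ has the law of $(X,X+\sqrt2G)$. Put $\zeta=(dM)^{-C_rk}$ with $C_r$ large. By (7) and Chebyshev's inequality, $(dMk)^{O_r(k)}$ samples give estimates $\hat B$ and $\hat C$ of $\mathbb E\,\mathbf m(\Xi)\mathbf m(\Xi)^\top$ and $\mathrm{Cov}\,\psi$ within $\zeta$ in operator norm, with probability $1-\varepsilon$. Then
$$B=2\hat B+3\zeta I,\qquad\Lambda=4^{1-t}(\hat C+2\zeta I)$$
are admissible.

### D.4 Taylor expansion

Fix a solution of (5). Take all norms below with respect to the weights $a_{ij}/n$, whose total is at most one.

For each entry $q$ of $\mathbf q_l$, we have $q^\top\Lambda q\le C_r4^{-t}$. Replacing every $q(x_i)$ by $q(z_j)+\langle q,v_{ij}\rangle$ inside $H_0$ therefore costs at most $M^{C_r}2^{-t}$ on average. This is below $\varepsilon$ when $M_r$ is large.

For even $u\le2rk_l$, Lemma 2 and the choice of $\zeta$ give
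$$\|\langle q,v\rangle\|_u^u\le2(C_rt\sqrt u)^u+1.$$
Put $Z_l=\Omega_l\,|(\langle q,v\rangle)_{q\in\mathbf q_l}|$. With the constant in $S_l$ large enough, $\|Z_l\|_u\le S_l\sqrt u$ for these $u$. For $1\le b\le2k_l$ it follows that
$$\|Z_l^b/b!\|_r\le\big(eS_l\sqrt{2r/b}\big)^b\le2^{-b}e^{4erS_l^2}\le2^{k_l-b}.$$
At $b=2k_l$, the second expression is at most $4^{-k_l}$.

Now expand $H_0$ around each anchor one group at a time, from $l=r$ down to $1$, to degree $2k_l-1$ in group $l$. Differentiation in one group preserves the bandwidths of the others. By Bernstein's and Hölder's inequalities, the average remainder is at most
$$\sum_l\Big\|\frac{Z_l^{2k_l}}{(2k_l)!}\prod_{j>l}\sum_{b<2k_j}\frac{Z_j^b}{b!}\Big\|_1\le\sum_l4^{-k_l}\,2^{\,r+\sum_{j>l}k_j}\le\sum_l2^{r-k_l}\le\varepsilon.$$

The expansion has total degree below $2k$ in $v_{ij}$. Its weighted sum over anchors is therefore linear in $\Phi_i$. Including the missing weight, Proposition 4 applies with $\varepsilon'=4\varepsilon$. The exceptional events in D.3 add at most $2\varepsilon$ to the expected error of each run.

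Together with (8), this proves the error bound after rescaling $\varepsilon$. Each run takes time $(dMk)^{O_r(k)}\le d^{(1/(\gamma\varepsilon))^{C_r}}$. $\square$

## E Proof of Theorem 3

**One dimension** Nevai and Totik [21] proved that polynomials $P$ of degree at most $k$, $k\ge2$, satisfy $\|P'\|_{L^1(\nu)}\le M_k\|P\|_{L^1(\nu)}$. Here $M_k=C\log k$ for $\alpha=1$, and $M_k=C$ for $\alpha=1/2$.

We argue as in [3]. If $\|P-\mathrm{sign}\|_{L^1(\nu)}\le1$, two applications of this inequality give $|P'|\le CM_k^2$ on $[-1,1]$. Hence $|P(u)-P(-u)|\le1$ for $0<u\le c/M_k^2$, and the approximation error is at least $c'/M_k^2$.

For small $\varepsilon_0$, the error therefore exceeds $5\varepsilon$ at $k=\lfloor\exp(c''/\sqrt\varepsilon)\rfloor$ when $\alpha=1$. It does so at every $k$ when $\alpha=1/2$.

On some bounded interval the best error still exceeds $4\varepsilon$. Otherwise, approximants on growing intervals would have bounded coefficients, and a limit would contradict Fatou's lemma. By Hahn–Banach, there is a compactly supported $g$ with $|g|\le1$ that is orthogonal under $\nu$ to all polynomials of degree at most $k$, and satisfies $\int g\,\mathrm{sign}\,d\nu\ge4\varepsilon$.

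**A random direction** Let $\varphi$ be the standard normal density. Put $h=g\nu/\varphi$ and $h_w(x)=h(\langle w,x\rangle)$. All integrals and norms below are Gaussian. The function $h$ is bounded and has only Hermite components of degree above $k$. As in [22],
$$|\langle h_w,h_{w'}\rangle|\le|\langle w,w'\rangle|^{k+1}\|h\|_2^2.$$
For uniform $w$, the operator $\mathbb E_w[h_w\otimes h_w]$ thus has Hilbert–Schmidt norm $O_{k,\varepsilon}(d^{-(k+1)/2})$. Consequently, for every $f$,
$$\mathbb E_w|\langle h_w,f\rangle|\le C_{k,\varepsilon}\,d^{-(k+1)/4}\|f\|_2.\tag{9}$$

Let $f_w\in\mathcal F$ be the assumed approximants. Since $\varphi\le C\nu$, they satisfy $\|f_w\|_1\le C$. Suppose their span has finite dimension $N$, and choose an Auerbach basis $e_1,\dots,e_N$ for it in $L^1$. Thus $\|e_j\|_1=1$, and each $f_w$ has coefficients bounded by $C$.

Let $S=\{\sum_j|e_j|\le N\|h\|_\infty/\varepsilon\}$. Its complement has Gaussian measure at most $\varepsilon/\|h\|_\infty$. Using $|g|\le1$,
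$$\int_Sh_wf_w\ge\int h_w\,\mathrm{sign}\langle w,x\rangle-\int_{S^c}|h_w|-\|f_w-\mathrm{sign}\langle w,\cdot\rangle\|_{L^1(\mu_w)}\ge2\varepsilon.$$
On the other hand, $\|e_j1_S\|_2^2\le N\|h\|_\infty/\varepsilon$. Averaging over $w$ and applying (9) to each $e_j1_S$ gives
$$2\varepsilon\le C_{k,\varepsilon}N^{3/2}d^{-(k+1)/4}.$$
Hence $\dim\mathcal F\ge c_{k,\varepsilon}\,d^{(k+1)/6}$, which gives both claims. $\square$
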